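\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A sharp uniqueness threshold for Markov chain estimation\\
from aggregate data via inverse optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
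\maketitle

\begin{abstract}
The transition matrix of a Markov chain on $n$ states can be estimated from $T$
pairs of aggregate distributions by a convex inverse optimal transport problem.
The known criteria for uniqueness of this estimate are stated in terms of the
solution. We prove that the estimate is unique for almost all data if and only
if $T\ge 2n-2$. It is enough that $2n-2$ of the final distributions are generic,
all other distributions being arbitrary and positive. More generally, we find
the exact codimension of the set of data for which the optimal set has dimension
at least $k$, with no assumption on the support of the solutions. For a single
time series we show that the threshold lies between $2n-2$ and $24n-14$. We also
bound the probability of non-uniqueness for a finite population, and prove that
the entropic proximal algorithm converges linearly for almost all data.
\end{abstract}

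\section{Introduction}

Suppose that a population moves between $n$ states according to an unknown
Markov chain, and that only the number of individuals in each state is recorded.
An observation is then a pair of distributions, taken before and after a
transition, and the task is to recover the transition matrix from $T$ such
pairs. Least-squares and moment estimators for this problem are treated in
\cite{lee,bernstein}. Mascherpa, Ringh, Taghvaei and Karlsson \cite{mrtk}
proposed an estimator related to inverse optimal transport \cite{stuart}, in
which the transition matrix and $T$ transport plans jointly minimize a relative
entropy. The objective is convex but not strictly convex, so one has to ask how
many observations are needed before the estimate is well defined.

Uniqueness is characterized in \cite[Proposition~2]{mrtk} through the optimal
dual scalings $u_t,v_t\in\R^n$. In particular, the solution is unique if the
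$u_t$ or the $v_t$ span $\R^n$, and for a positive solution this is also
necessary \cite[Corollary~1]{mrtk}. This condition requires $T\ge n$ and can be
tested only after solving the problem. That paper leaves open how the ranks of
the scalings are related to the marginals, and asks for uniqueness conditions in
terms of the data.

The same program is known in information theory, where it defines the unique
information of Bertschinger et al.\ \cite{broja}. There the two state spaces may
have different sizes $n$ and $m$. Its dual appears in \cite{makkeh}, and an
alternating algorithm in \cite{brm}. The closest work on uniqueness is by Rauh,
Sch\"unemann and Jost \cite{rsj}. They write the optimality conditions as rank
constraints and settle the case $n=m=T=2$. They also show that a positive
solution is not unique if $T<\min(n,m)$, and give further conditions for
non-uniqueness in terms of conditional independence. Recent related work solves
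the Gaussian version in closed form \cite{sheelo}, and describes the optimal set
of an inverse transport problem in which the plans themselves are observed
\cite{bao}. Finally, Lagrange multipliers in semialgebraic optimization are
unique after a generic perturbation of both objective and constraints
\cite{dil}. Our estimate is a multiplier of the dual problem, but the data enter
only the dual objective, so that theorem does not apply.

We show that the solution is unique for almost all data if and only if
\[
  T\ge n+m-2 ,
\]
and that the exceptional set then has codimension exactly $2(T-n-m+3)$. Thus,
for a Markov chain and $n\le T\le 2n-3$, there is an open set of data whose
marginals span $\R^n$ and whose estimate is not unique. From $T=2n-2$ on,
uniqueness holds almost surely, without any test on the solution. These
statements follow from a formula for the codimension of the data whose scalings
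have prescribed ranks. Time series form a null set among all data, and we treat
them by a separate argument.

Section~\ref{sec:background} recalls the problem and the facts that we use.
Section~\ref{sec:unique} contains the results on ranks and uniqueness, and
Section~\ref{sec:conv} the convergence analysis. Section~\ref{sec:appl} treats
finite populations and time series, and Section~\ref{sec:concl} lists what
remains open.

\section{Background}\label{sec:background}

\subsection{Notation}

We write $\one$ for a vector of ones, $\odot$ for the entrywise product,
$\ip{\cdot}{\cdot}$ for the Euclidean inner product, $[n]=\{1,\dots,n\}$ and
$x_+=\max(x,0)$. Inequalities, $\exp$ and $\log$ act entrywise, and
$D(p|q)=\sum_i p_i\log(p_i/q_i)$. For $E\subset[n]\times[m]$, the space of
matrices supported on $E$ is $\R^E$. We call $E$ connected if it is the edge set
of a connected bipartite graph on all $n+m$ vertices. Throughout, $n,m\ge2$ and
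$T\ge1$.

\subsection{The estimation problem and its optimality conditions}

The data are matrices $\mu,\nu$ with columns $\mu_t\in\R^n$ and $\nu_t\in\R^m$,
$t\in[T]$. As in the uniqueness results of \cite{mrtk}, they are assumed
positive. The data space is therefore
\[
  \cP=\{d=(\mu,\nu)\in L_0:\ d>0\},\qquad
  L_0=\{(\mu,\nu):\ \one^\top\mu_t=\one^\top\nu_t\ \text{for all }t\}.
\]
The problem is
\begin{equation}\label{eq:primal}
  \min_{M_t\in\R^{n\times m}_+}\ \sum_{t=1}^T D(M_t|M)
  \quad\text{subject to}\quad
  M_t\one=\mu_t,\quad M_t^\top\one=\nu_t,\quad M=\sum_{t=1}^T M_t ,
\end{equation}
and the estimated transition matrix is $\diag(\sum_t\mu_t)^{-1}M$. When the
total mass is one, the objective is minus the conditional entropy of $t$ given
$(i,j)$ under the law $M_t(i,j)$, which is the formulation of \cite{broja}. We
denote the set of optimal $M$ by $\cM(d)$.

The dual variable is $y=(\lambda,\rho)\in\R^{n\times T}\times\R^{m\times T}$.
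Its scalings are $U=\exp\lambda$ and $V=\exp\rho$, with columns $u_t$ and $v_t$.
Put $G(y)=UV^\top$. The derivative $J=J_y$ of $G$ and its adjoint are
\[
  J(\alpha,\beta)=(U\odot\alpha)V^\top+U(V\odot\beta)^\top,\qquad
  J^*X=\bigl(U\odot(XV),\ V\odot(X^\top U)\bigr).
\]
Thus $J^*X$ lists the marginals of the matrices $X\odot u_tv_t^\top$.

\begin{definition}
A \emph{certificate} for $d\in\cP$ is a pair $(y,M)$ such that
\[
  G(y)\le1,\qquad M\ge0,\qquad G(y)_{ij}=1\ \text{whenever}\ M_{ij}>0,\qquad
  J_y^*M=d .
\]
\end{definition}

We use strong duality \cite[Section~III-B]{mrtk} in the following form. Every
$d\in\cP$ has a certificate. If $(y,M)$ is any certificate for $d$, then
$\cM(d)$ is the polytope of all $M'$ such that $(y,M')$ is a certificate for
$d$, and the optimal plans belonging to $M'$ are $M'\odot u_tv_t^\top$.

If $r=\rank U$ and $s=\rank V$, then $\ker J^*=\ker U^\top\otimes\ker V^\top$.
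Consequently
\begin{equation}\label{eq:dim}
  \dim\cM(d)\le\dim\ker J^*=(n-r)(m-s),\quad\text{with equality if }M>0 .
\end{equation}
This is the mechanism behind \cite[Corollary~1]{mrtk} and
\cite[Theorem~3.6]{rsj}.

The derivative of $y\mapsto J_y^*M$ is the positive semidefinite operator $H$
given by
\begin{equation}\label{eq:H}
  \ip{w}{Hw}=\sum_{i,j,t}M_{ij}U_{it}V_{jt}(\alpha_{it}+\beta_{jt})^2,\qquad
  w=(\alpha,\beta).
\end{equation}
Both $J$ and $H$ vanish on the $T$-dimensional space
$L_0^\perp=\{(\alpha,\beta):\alpha_t=c_t\one,\ \beta_t=-c_t\one,\ c\in\R^T\}$.
If $M$ has connected support, then $\ker H=L_0^\perp$. If some $M\in\cM(d)$ has
disconnected support, then a component gives a relation
\begin{equation}\label{eq:split}
  \sum_{i\in I}\mu_1(i)=\sum_{j\in I'}\nu_1(j),\qquad
  \emptyset\ne I\subsetneq[n],\quad I'\subset[m].
\end{equation}

\subsection{Semialgebraic sets}

In the variables $(d,U,V,M)$, certificates are defined by polynomial equations
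and inequalities. We use the following standard facts \cite{bcr,vdd}.
\begin{enumerate}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are
semialgebraic. Every semialgebraic set is a finite union of cylindrical cells
that are $C^2$ manifolds. A cell of dimension $\ell$ projects injectively onto
some $\ell$ coordinates, and its nonempty fibers over initial coordinates are
cells.
\item[(S2)] A semialgebraic surjection has a semialgebraic section, and the
section is $C^1$ on each cell of a suitable decomposition.
\item[(S3)] For a semialgebraic map, the set $Z$ of points whose fiber has
dimension $\ell$ is semialgebraic, and its preimage has dimension $\dim Z+\ell$.
\end{enumerate}
The empty set has infinite codimension. A semialgebraic subset of an affine
space has codimension zero exactly when it has interior points. Otherwise it
lies in the zero set of a nonzero polynomial, and is a Lebesgue null set. A
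property is \emph{generic} if it holds outside a semialgebraic set of positive
codimension.

\section{Ranks of the scalings and uniqueness}\label{sec:unique}

For $r\in[n]$ and $s\in[m]$, let $\cR_{r,s}\subset\cP$ be the set of data having
a certificate with $\rank U=r$ and $\rank V=s$. Let $\cR^+_{r,s}$ be the subset
for which such a certificate exists with $M>0$. We first compute the dimension
of $\cR^+_{r,s}$, and then show that other supports cannot produce a set of
larger dimension.

\subsection{Positive solutions}

We will use twice that, for subspaces $R\subset K$ and positive semidefinite
$H$,
\begin{equation}\label{eq:RC}
  K=R+C,\qquad\text{where } C=\{w\in K:\ \ip{w}{Hz}=0\ \text{for all }z\in R\}.
\end{equation}
To see this, given $w\in K$, minimize $\|H^{1/2}(w-z)\|$ over $z\in R$.

\begin{proposition}\label{prop:positive}
If $r+s\le T+1$, then $\cR^+_{r,s}$ has codimension $(n+m-r-s)(T+1-r-s)$ in
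$\cP$. If $r+s=T+1$, it is open.
\end{proposition}

\begin{proof}
Let $\cY$ be the set of $y$ with $UV^\top=\one\one^\top$, $\rank U=r$ and
$\rank V=s$. Let $x^\top,z^\top$ be the first rows of $U,V$, and let $U',V'$
consist of the differences between the other rows and the first. Then
$UV^\top=\one\one^\top$ is equivalent to
\[
  x^\top z=1,\qquad U'z=0,\qquad U{V'}^\top=0 .
\]
These equations imply $\rank U=1+\rank U'$ and $\rank V=1+\rank V'$. We may thus
choose in turn the pair $(x,z)$, a matrix $U'$ of rank $r-1$ with rows in
$z^\perp$, and a matrix $V'$ of rank $s-1$ with rows in $\ker U$. This is
possible because $s-1\le T-r$. Positivity of $U,V$ is an open condition, which
holds if $x,z>0$ and $U',V'$ are small. The $a\times b$ matrices of rank $k$
form a manifold of dimension $k(a+b-k)$, so $\cY$ is a nonempty manifold with
\[
  \dim\cY=2T-1+(r-1)(n+T-r-1)+(s-1)(m+T-r-s).
\]
At $y\in\cY$, the tangent space $R$ satisfies $L_0^\perp\subset R\subset
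K:=\ker J$. By \eqref{eq:dim} we have $\dim K=(n+m)T-nm+(n-r)(m-s)$, and
subtraction gives
\[
  \dim K-\dim R=(n+m-r-s)(T+1-r-s).
\]

The set $\cR^+_{r,s}$ is the image of $(y,M)\mapsto J_y^*M$ on
$\cY\times\{M>0\}$. The derivative of this map has range $K^\perp+HR$, whose
orthogonal complement is the space $C$ in \eqref{eq:RC}. Since
$R\cap C=R\cap\ker H=L_0^\perp$, we have $\dim C=\dim K-\dim R+T$. As a map into
$L_0$, the map therefore has constant corank $\dim K-\dim R$. Both claims follow
from the constant rank theorem.
\end{proof}

\subsection{Arbitrary supports}

We also allow most of the data to be held fixed. For a nonempty $S\subset[T]$,
an \emph{$S$-slice} is the set of all $d\in\cP$ that agree with a given
$d_0\in\cP$ except in the columns $\nu_t$, $t\in S$. It is an open subset of an
affine space $d_0+L_S$, where
\[
  L_S^\perp=\{(\alpha,\beta):\ \beta_t\in\R\one\ \text{for all }t\in S\}.
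\]

Let $L\subset L_0$ be a subspace. An \emph{$\ell$-dimensional family along $L$}
is a $C^1$ map $\theta\mapsto(d,y,M)$, defined near $0\in\R^\ell$, such that
$(y,M)$ is a certificate for $d$, the support $E$ of $M$ is constant, and $d$ is
an immersion into a translate of $L$. Suppose that $\Sigma\subset\cP$ is a
semialgebraic set of dimension $\ell$ in a translate of $L$, and that each of
its points has a certificate satisfying some given semialgebraic conditions.
There are finitely many supports, so (S2) gives an $\ell$-dimensional family
along $L$ satisfying these conditions. Below, a dot denotes a directional
derivative at $\theta=0$, and $J,H$ are evaluated at $\theta=0$.

\begin{lemma}\label{lem:family}
Consider an $\ell$-dimensional family along $L$, and let
$K=\{w:\ Jw=0\text{ on }E\}$. If a linear map $\Psi$ vanishes on $L^\perp$ and
on all derivatives $\dot y$, then $\dim L-\ell\ge\dim\Psi(K)$.
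\end{lemma}

\begin{proof}
Let $R$ be the space of all $\dot y$. Since $G(y)=1$ on $E$ along the family,
$R\subset K$. Define $C$ by \eqref{eq:RC}. Differentiating $d=J_y^*M$ gives
$\dot d=J^*\dot M+H\dot y$ with $\dot M\in\R^E$. For $w\in C$ it follows that
\[
  \ip{w}{\dot d}=\ip{Jw}{\dot M}+\ip{w}{H\dot y}=0 .
\]
Let $\Pi$ be the orthogonal projection onto $L$. Then $\Pi C$ is orthogonal to
the $\ell$-dimensional subspace of $L$ formed by the $\dot d$, so
$\dim\Pi C\le\dim L-\ell$. The assumptions on $\Psi$ give
$\Psi(K)=\Psi(C)=\Psi(\Pi C)$.
\end{proof}

\begin{theorem}[Ranks of the scalings]\label{thm:rank}
Let $r\in[n]$ and $s\in[m]$.
\begin{enumerate}
\item[(a)] If $r+s\le T+1$, then $\cR_{r,s}$ has codimension exactly
$(n+m-r-s)(T+1-r-s)$ in $\cP$.
\item[(b)] In every $S$-slice, $\cR_{r,s}$ has codimension at least
$(m-s)(|S|+1-r-s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
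We begin with (b). Let $\ell$ be the dimension of the intersection of
$\cR_{r,s}$ with the slice, which we may assume nonempty. Take an
$\ell$-dimensional family along $L_S$ with $\rank U=r$ and $\rank V=s$
throughout. At $\theta=0$, let $P$ be the space of $p\in\ker V\subset\R^T$
supported on $S$. For $w=(\alpha,\beta)$, define the bilinear form
\[
  \Psi_V(w)(\xi,p)=\xi^\top(V\odot\beta)p,\qquad \xi\in\ker V^\top,\quad p\in P .
\]
If $w\in L_S^\perp$, then $(V\odot\beta)p\in\range V$, so $\Psi_V(w)=0$. Since
the rank of $V$ is constant, every $p\in\ker V$ extends to a $C^1$ vector
$p(\theta)\in\ker V(\theta)$. Hence $(V\odot\dot\rho)p=\dot Vp=-V\dot p$, and
$\Psi_V(\dot y)=0$. Thus Lemma~\ref{lem:family} applies to $\Psi_V$.

For $\zeta\in\R^m$ and $q\in\ker U$, define $w=(0,\beta)$ by
$V\odot\beta=\zeta q^\top$. Then $Jw=Uq\zeta^\top=0$, so $w\in K$ whatever the
support $E$ is. Moreover,
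\begin{equation}\label{eq:test}
  \Psi_V(w)(\xi,p)=(\xi^\top\zeta)(q^\top p).
\end{equation}
These forms span a space of dimension $(m-s)\delta$, where $\delta$ is the rank
of the pairing $q^\top p$ on $\ker U\times P$. We have $\dim P\ge|S|-s$. Also
$VU^\top$ has positive entries, so the $r$-dimensional space $\range U^\top$ is
not contained in $\ker V$. Therefore
\[
  \delta=\dim P-\dim(P\cap\range U^\top)\ge(|S|-s)-(r-1),
\]
which proves (b).

For (a), take a family along $L_0$ of dimension $\dim\cR_{r,s}$ with ranks $r$
and $s$. Define $\Psi_V$ with $S=[T]$, and symmetrically let
$\Psi_U(w)(\eta,q)=\eta^\top(U\odot\alpha)q$ on $\ker U^\top\times\ker U$. The
map $\Psi=(\Psi_U,\Psi_V)$ vanishes on $L_0^\perp$ and on all $\dot y$. The
vectors $(0,\beta)$ in \eqref{eq:test} are annihilated by $\Psi_U$, and their
symmetric counterparts $(\alpha,0)$ by $\Psi_V$. The two contributions thus add
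up:
\[
  \dim\Psi(K)\ge\bigl((n-r)+(m-s)\bigr)(T+1-r-s).
\]
Lemma~\ref{lem:family} bounds the codimension from below by this number, and
Proposition~\ref{prop:positive} bounds it from above.
\end{proof}

\subsection{Uniqueness}

The dimension of $\cM(d)$ is at most $(n-1)(m-1)$. For $1\le k\le(n-1)(m-1)$,
define
\[
  \cN_k=\{d\in\cP:\ \dim\cM(d)\ge k\},\qquad
  h_k=\min\{a+b:\ a\in[n-1],\ b\in[m-1],\ ab\ge k\}.
\]
The sets $\cN_k$ are semialgebraic by (S3), and $\cN_1$ is the set of data with
more than one solution. We have $h_1=2$, and $h_k=\lceil2\sqrt k\,\rceil$ when
$m=n$.

\begin{theorem}[Dimension of the optimal set]\label{thm:main}
The codimension of $\cN_k$ in $\cP$ is exactly
\[
  h_k\,(T+1-n-m+h_k)_+ .
\]
In every $S$-slice, its codimension is at least $|S|+1-n-m+h_k$.
\end{theorem}

\begin{proof}
By \eqref{eq:dim}, $\cN_k$ is covered by the sets $\cR_{r,s}$ with
$(n-r)(m-s)\ge k$. For these, $m-s\ge1$ and $h:=n+m-r-s\ge h_k$. Since
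$h(T+1-n-m+h)_+$ is nondecreasing in $h$, Theorem~\ref{thm:rank} gives both
lower bounds.

Conversely, let $a,b$ attain $h_k$. By \eqref{eq:dim}, $\cN_k$ contains
$\cR^+_{r,s}$ whenever $r\le n-a$ and $s\le m-b$. If $T+1\ge n+m-h_k$, take
$r=n-a$ and $s=m-b$. Otherwise take $r\in[n-a]$ and $s\in[m-b]$ with $r+s=T+1$.
In both cases Proposition~\ref{prop:positive} gives the matching upper bound.
\end{proof}

\begin{corollary}[Uniqueness threshold]\label{cor:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If $T\le n+m-3$, the solution of \eqref{eq:primal} is not unique on a
nonempty open set of data. If $T\ge n+m-2$, it is unique except on a set of
codimension exactly $2(T-n-m+3)$.
\item[(b)] Let $d\in\cP$ be random and let $S\subset[T]$ satisfy
$|S|\ge n+m-2$. If $(\nu_t)_{t\in S}$ has a conditional density on its slice
given the rest of the data, then the solution is almost surely unique.
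\item[(c)] If $m=n$, then generically
$\dim\cM(d)\le\lfloor(2n-1-T)_+^2/4\rfloor$, with equality on a nonempty open
set.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) are the case $k=1$ of Theorem~\ref{thm:main}. For (c), the set
$\cN_k$ has interior points if and only if $\lceil2\sqrt k\,\rceil\le2n-1-T$.
\end{proof}

For example, a chain with five states requires eight observations. With five,
six and seven observations there are open sets of data whose optimal sets have
dimension four, two and one, respectively.

\begin{remark}[Scalings and marginals]
By Theorem~\ref{thm:rank}, generic data satisfy
\[
  \rank U+\rank V\ge\min(T+1,\,n+m).
\]
For such data equality holds if there is a positive solution, by Sylvester's
rank inequality applied to $UV^\top=\one\one^\top$. Every pair
$(r,s)\in[n]\times[m]$ with $r+s=T+1$ occurs on an open set, hence also with
$\mu$ and $\nu$ of full rank. The ranks of the marginals therefore do not
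determine those of the scalings.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Starting from $X^0=\sum_t\mu_t\nu_t^\top/\one^\top\mu_t$, the algorithm of
\cite{brm,mrtk} computes
\begin{equation}\label{eq:alg}
  M_t^{k+1}=\arg\min\{D(M_t|X^k):\ M_t\one=\mu_t,\ M_t^\top\one=\nu_t\},\qquad
  X^{k+1}=\sum_tM_t^{k+1}.
\end{equation}
Each $M_t^{k+1}$ is the unique positive diagonal scaling of $X^k$ with the
prescribed marginals. The sequence $X^k$ converges to a point of $\cM(d)$
\cite[Theorem~1]{brm}, \cite[Proposition~3]{mrtk}, and the rate given in
\cite{mrtk} is $O(1/k)$ for the objective. We obtain a linear rate by
linearizing the iteration. The required strict complementarity is a form of
generic nondegeneracy, cf.\ \cite{dl}, and follows here from
Lemma~\ref{lem:family}.

\begin{proposition}\label{prop:linear}
For every $T$ and generic $d\in\cP$, there are $M\in\cM(d)$, $c>0$ and
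$\gamma\in(0,1)$, depending on $d$, such that $\|X^k-M\|\le c\gamma^k$ for all
$k$.
\end{proposition}

\begin{proof}
Let $M=\lim X^k$ have support $E$, and let $(y,M)$ be a certificate. Excluding
the hyperplanes \eqref{eq:split}, we may assume that $E$ is connected.

\emph{Step 1: $E$ contains the support of every solution.} Let $(M'_t)$ be
optimal, with sum $M'$ and value $f^*$. Since $M_t^{k+1}$ is a diagonal scaling
of $X^k$ and has the same marginals as $M'_t$,
\[
  f^*+D(M'|X^k)=\sum_tD(M'_t|X^k)
  =\sum_tD(M'_t|M_t^{k+1})+\sum_tD(M_t^{k+1}|X^k).
\]
The first sum on the right is at least $D(M'|X^{k+1})$ by the log-sum
inequality. The second is at least $f^*+D(X^{k+1}|X^k)\ge f^*$. Hence
$D(M'|X^k)$ is nonincreasing, which forces $M'\in\R^E$.

\emph{Step 2: generically, $G(y)<1$ outside $E$.} Suppose that a
full-dimensional set of data has certificates in which $M$ has the largest
support among all solutions and $G(y)$ equals one at some entry outside it. We
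obtain a family of such certificates along $L_0$, of dimension $\dim L_0$, with
$G(y)_{ij}=1$ for a fixed $(i,j)\notin E$. Lemma~\ref{lem:family} shows that
$\Psi(w)=(Jw)_{ij}$ vanishes on $K$. So $J^*(e_ie_j^\top)\in K^\perp=J^*\R^E$,
and there is $X\in\ker J^*$ supported on $E\cup\{(i,j)\}$ with $X_{ij}=1$. For
small $\varepsilon>0$, $M+\varepsilon X$ is then a solution with larger support,
a contradiction.

\emph{Step 3: linearization.} The operator $H$ is invertible on $L_0$. By the
implicit function theorem, $J_{y(X)}^*X=d$ has a smooth solution $y(X)\in y+L_0$
for $X$ near $M$ in $\R^{n\times m}$, with $y(M)=y$. For positive $X$ near $M$,
one step of \eqref{eq:alg} is $\Phi(X)=X\odot G(y(X))$, and
\[
  \Phi'(M)Z=G(y)\odot Z-WZ,\qquad WZ=M\odot(JH^{-1}J^*Z).
\]
This derivative preserves $\R^E$. On the quotient by $\R^E$ its eigenvalues are
$G(y)_{ij}\in(0,1)$, $(i,j)\notin E$. On $\R^E$ it equals $I-W$. There $W$ is
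self-adjoint and positive semidefinite for the inner product with norm
$\|Z\|_M^2=\sum_EZ_{ij}^2/M_{ij}$, and its kernel is $N_0=\R^E\cap\ker J^*$. Its
quadratic form is $\ip{w}{Hw}$ with $w=H^{-1}J^*Z$. Since
$\sum_tU_{it}V_{jt}=1$ on $E$, Jensen's inequality and \eqref{eq:H} give
$\sum_EM_{ij}(Jw)_{ij}^2\le\ip{w}{Hw}$. Hence
\[
  \ip{w}{Hw}=\ip{Jw}{Z}\le\ip{w}{Hw}^{1/2}\|Z\|_M ,
\]
so the eigenvalues of $W$ on $\R^E$ lie in $[0,1]$. Altogether, $\Phi'(M)$
induces on $\R^{n\times m}/N_0$ a map with spectral radius less than one. It is
a strict contraction for some norm $|\cdot|$ on this quotient.

Every $X\in M+N_0$ near $M$ has $y(X)=y$ and is fixed by $\Phi$. Comparing an
arbitrary $X$ near $M$ with its orthogonal projection onto $M+N_0$, we obtain
\[
  |\Phi(X)-M|\le\gamma|X-M|,\qquad\|\Phi(X)-X\|\le c'|X-M|
\]
for some $\gamma<1$ and $c'>0$. Thus $\|X^{k+1}-X^k\|=O(\gamma^k)$, and
summation proves the claim.
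\end{proof}

\section{Applications}\label{sec:appl}

We now set $m=n$ and consider the two observation models studied numerically in
\cite{mrtk}.

\subsection{Independent observations}

Counts from a finite population have no density, so
Corollary~\ref{cor:threshold}(b) does not cover them. However, the bound for
slices in Theorem~\ref{thm:main} holds for every $\mu$, and it gives an estimate
that is uniform in the initial counts.

\begin{proposition}\label{prop:finite}
Let $T\ge2n-2$, and let $A$ be a transition matrix with entries at least $a>0$.
Let $\mu_1,\dots,\mu_T$ be positive integer vectors, each with sum $N$. Move all
$NT$ particles independently by one step of $A$, and let $\nu_t$ be the
resulting counts. Then the probability that \eqref{eq:primal} has more than one
solution is at most $cN^{-(T-2n+3)/2}$, where $c$ depends only on $n$, $T$ and
$a$.
\end{proposition}

\begin{proof}
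The probability that $\nu$ has a zero entry is at most $nT(1-a)^N$, so it
suffices to bound the probability that $d\in\cN_1$. Use the coordinates $\mu$,
followed by $\nu_t(j)$ for $j<n$, and fix a cell decomposition of $\cN_1$. By
Theorem~\ref{thm:main} with $S=[T]$, the fiber over any $\mu$ consists of a
bounded number of cells of codimension at least $\ell=T-2n+3$. On each of them,
some $\ell$ coordinates are functions of the others.

In each observation, assign $\lfloor N/n\rfloor$ particles to each $j<n$,
disjointly. Since $A\ge a$, the move of a particle assigned to $j$ can be
generated as follows. With probability $2a$ it chooses between $j$ and $n$ by a
fair coin, and otherwise it follows a residual law. The numbers $k_{tj}$ of
particles that use a coin are independent binomial variables with parameters
$\lfloor N/n\rfloor$ and $2a$. Given everything except the outcomes of the
coins, the coordinates $\nu_t(j)$, $j<n$, are independent shifted binomial
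variables with parameters $k_{tj}$ and $1/2$. Their atoms are at most
$(k_{tj}+1)^{-1/2}$, and
\[
  \mathbb E\,(k_{tj}+1)^{-1/2}\le\bigl(\mathbb E\,(k_{tj}+1)^{-1}\bigr)^{1/2}
  \le\Bigl(\frac{n}{2aN}\Bigr)^{1/2}.
\]
Each cell therefore has probability at most $(n/(2aN))^{\ell/2}$.
\end{proof}

\subsection{Sequential observations}

A \emph{time series} is a sequence of positive probability vectors
$\mu_1,\dots,\mu_{T+1}$. It defines data through $\nu_t=\mu_{t+1}$. The final
marginals can no longer be varied on their own, so the bound for slices does not
apply. Instead we fix $M$ and count the time series that can produce it. The
matrix $M$ has up to $n^2$ parameters. To get a threshold of order $n$, we must
show that the equation $\sum_tM_t=M$ removes almost as many dimensions, even
when the scalings are confined to hyperplanes.

This rests on two lemmas. Fix $M\ge0$ with connected support $E$. Two positive
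diagonal scalings $P,P'$ of $M$ with equal marginals coincide, because
$\sum_E(P_{ij}-P'_{ij})\log(P_{ij}/P'_{ij})=0$. We may thus write $P(\mu,\nu)$
for the scaling whose marginals are the probability vectors $\mu,\nu$. By
\eqref{eq:H} with $T=1$ and the inverse function theorem, this semialgebraic map
is smooth, and its domain is open in the product of two simplices.

\begin{lemma}\label{lem:mixed}
Let $0\ne Y\in\R^E$ have zero row and column sums. Then the mixed derivative
$\partial_\mu\partial_\nu\ip{Y}{P(\mu,\nu)}$ is a nonzero bilinear form at every
point.
\end{lemma}

\begin{proof}
Suppose that it vanishes at a point, and let $P$ be the scaling there. By least
squares with weights $P$, choose $a,b\in\R^n$ such that $Z=P\odot\tilde Y$ has
zero row and column sums, where $\tilde Y_{ij}=Y_{ij}-a_i-b_j$. Replacing $Y$ by
$\tilde Y$ changes the function by a linear function of $(\mu,\nu)$. In the
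logarithms of the scaling factors, the new function has zero gradient at our
point, and its Hessian on $(\alpha,\beta)$, $(\alpha',\beta')$ is
$\alpha^\top Z\beta'+\alpha'^\top Z\beta$. At a critical point the Hessian does
not depend on the coordinates.

Let $A_+=\diag(\mu)^{-1}P$ and $A_-=\diag(\nu)^{-1}P^\top$. To first order, the
direction $(\alpha,-A_-\alpha)$ keeps $\nu$ fixed, and $(-A_+\beta,\beta)$ keeps
$\mu$ fixed. In particular both preserve the mass. Our assumption therefore
gives $Z=-A_-^\top Z^\top A_+$. Iterating this identity,
\[
  Z=\bigl((A_+A_-)^k\bigr)^\top Z\,(A_-A_+)^k\qquad\text{for all }k\ge1 .
\]
Both products are stochastic matrices. As $E$ is connected, $A_-A_+$ is
irreducible with positive diagonal, so its powers converge to $\one\nu^\top$.
Since $Z\one=0$, we get $Z=0$. Thus $Y_{ij}=a_i+b_j$ on $E$, and the zero row
and column sums of $Y$ give $\ip{Y}{Y}=0$, a contradiction.
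\end{proof}

The second lemma is a dimension inequality for level sets of a sum of maps. It
is related to a theorem of Glazer and Hendel \cite{gh}, by which a sum of $e$
strongly dominant morphisms into $e$-dimensional space is flat. Here the
summands need not be dominant, and a curvature assumption makes their number
independent of $e$.

\begin{lemma}\label{lem:sum}
For $b\in[B]$, let $g_b:\Omega_b\to\R^e$ be a semialgebraic $C^2$ map on an open
set $\Omega_b\subset\R^q$. Assume that the Hessian of $\ip{Y}{g_b}$ is nonzero
at every point, for all $b$ and all $Y\ne0$. Let $B\ge4(q+1)$, and let
$F\subset\prod_b\Omega_b$ be a nonempty semialgebraic set on which
$\sum_bg_b(x_b)$ is constant. Then, with $\pi_b$ the projection onto the $b$th
factor,
\[
  \codim F\ge e+\frac12\sum_{b=1}^B\codim\pi_bF .
\]
\end{lemma}

\begin{proof}
Write $\kappa_b=\codim\pi_bF$ and $\kappa=\sum_b\kappa_b$. Among all sets as in
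the statement, choose $F$ minimizing $\Delta(F)=\codim F-\kappa/2$, and suppose
that $\Delta(F)<e$. We will construct a subset with smaller $\Delta$.

By minimality, a semialgebraic subset of $F$ of the same dimension has the same
$\kappa_b$, and we may pass to such subsets freely. By (S1), we may thus assume
that $F$ is a manifold and that $\pi_bF\subset Z_b$, where $Z_b\subset\Omega_b$
is a semialgebraic $C^2$ manifold of codimension $\kappa_b$.

For $z\in Z_b$, let $N_b(z)$ be the space of $Y\in\R^e$ such that $z$ is a
critical point of $\ip{Y}{g_b}|_{Z_b}$. For $Y\in N_b(z)$, let $Q_b(z,Y)$ be the
Hessian of this restriction at $z$, which is linear in $Y$. We claim that
\begin{equation}\label{eq:lowrank}
  \dim\{Y\in N_b(z):\ \rank Q_b(z,Y)\le k\}\le qk+(q+1)\kappa_b .
\end{equation}
Indeed, within the kernel of $Q_b(z,\cdot)$, at most $\kappa_b$ linear
conditions make the full gradient of $\ip{Y}{g_b}$ vanish at $z$. The full
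Hessian then restricts to zero on the tangent space of $Z_b$. Such symmetric
forms make up a space of dimension at most $q\kappa_b$, and the full Hessian
determines $Y$ by assumption. So the kernel has dimension at most
$(q+1)\kappa_b$. The symmetric forms of rank at most $k$ on the tangent space
form a set of dimension at most $qk$, and \eqref{eq:lowrank} follows.

For $x\in F$, the derivative of $\sum_bg_b$ on $\prod_bZ_b$ vanishes on the
tangent space of $F$. Its rank is therefore at most
$\codim F-\kappa<e-\kappa/2$. The annihilator of its range is
$N(x)=\bigcap_bN_b(x_b)$, so $\dim N(x)>\kappa/2$. The rank of $Q_b(x_b,Y)$
attains its maximum $k_b$ over $Y\in N(x)$ on a dense open subset. By (S2), we
can choose $Y(x)\in N(x)$ semialgebraically so that all $B$ maxima are attained.
Shrinking $F$, we assume that the $k_b$ are constant and that all nonempty
fibers of $x\mapsto Y(x)$ have the same dimension. By \eqref{eq:lowrank},
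\begin{equation}\label{eq:first}
  \kappa/2<(q+1)(k_b+\kappa_b)\qquad\text{for all }b .
\end{equation}

Let $\tau=\dim Y(F)$ and $\Gamma_b=\{(x_b,Y(x)):x\in F\}$. Again by
\eqref{eq:lowrank},
\[
  \dim\Gamma_b\le(q-\kappa_b)+qk_b+(q+1)\kappa_b=q+q(k_b+\kappa_b).
\]
By (S3), for $Y_0\in Y(F)$ outside a subset of smaller dimension, the fiber of
every $\Gamma_b$ over $Y_0$ has dimension at most $\dim\Gamma_b-\tau$. Fix such
a $Y_0$. Put $F'=\{x\in F:Y(x)=Y_0\}$, and define $\kappa'_b$ and $\kappa'$ for
$F'$ as before. The fibers just mentioned are the sets $\pi_bF'$, so
\begin{equation}\label{eq:second}
  \codim F'=\codim F+\tau,\qquad q-\kappa'_b\le q+q(k_b+\kappa_b)-\tau .
\end{equation}
The set $\pi_bF'$ consists of critical points of the single function
$\ip{Y_0}{g_b}|_{Z_b}$, and at each of them the Hessian has rank $k_b$. By the
implicit function theorem, it lies locally in a submanifold of codimension $k_b$
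in $Z_b$. Hence $\kappa'_b\ge k_b+\kappa_b$. Now \eqref{eq:first} and
\eqref{eq:second} give
\[
  \kappa/2<(q+1)\kappa'_b,\qquad\tau\le(q+1)\kappa'_b\qquad\text{for all }b .
\]
Averaging over $b$ and using $B\ge4(q+1)$, we obtain $\kappa/2<\kappa'/4$ and
$\tau\le\kappa'/4$. Therefore
$\Delta(F')-\Delta(F)=\tau+\kappa/2-\kappa'/2<0$, contrary to minimality.
\end{proof}

\begin{theorem}[Time series]\label{thm:seq}
If $T\le2n-3$, the solution of \eqref{eq:primal} is not unique on a nonempty
open set of time series. If $T\ge24n-14$, it is unique for a generic time
series.
\end{theorem}

\begin{proof}
Let $T\le2n-3$, and put $r=\lceil T/2\rceil$ and $s=T+1-r$. Both are at most
$n-1$. Set $\mu_t=\one/n+z_t$, with small $z_t\in\one^\perp$ chosen as follows.
For even $t$, let $z_t=0$. Let the $r$ vectors $z_t$ with odd $t\le T$ have sum
zero and span a space of dimension $r-1$. If $T$ is even, take $z_{T+1}$ outside
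that space. Then $\mu_1,\dots,\mu_T$ have rank $r$, and $\mu_2,\dots,\mu_{T+1}$
have rank $s$. Moreover $\sum_t\mu_t\mu_{t+1}^\top=\one\bar\nu^\top/n$, where
$\bar\nu=\sum_t\mu_{t+1}$. It follows that
\[
  M=\one\bar\nu^\top/n,\qquad u_t=n\mu_t,\qquad v_t=\diag(\bar\nu)^{-1}\mu_{t+1}
\]
is a certificate. This time series thus belongs to $\cR^+_{r,s}\subset\cN_1$,
which is open by Proposition~\ref{prop:positive}.

Now let $T\ge24n-14$. By \eqref{eq:split}, all solutions for a generic time
series have connected support. If the solution is not unique, then
\eqref{eq:dim} gives, for any certificate, unit vectors $\eta,\xi$ with
$U^\top\eta=V^\top\xi=0$. Fix $M$ with connected support $E$, and fix $\eta$ and
$\xi$. Let $\Sigma(M,\eta,\xi)$ be the set of time series having a certificate
$(y,M)$ with $U^\top\eta=V^\top\xi=0$. On this set,
\begin{equation}\label{eq:level}
  \sum_{t=1}^TP(\mu_t,\mu_{t+1})=M .
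\end{equation}

Put $q=2n-2$ and $B=4(q+1)=8n-4$, so that $3B-1\le T+1$. Consider the blocks
$x_b=(\mu_{3b-2},\mu_{3b-1})$, $b\in[B]$, each of dimension $q$. Freeze all
other $\mu_t$, and let $F$ be the corresponding fiber of $\Sigma(M,\eta,\xi)$,
assumed nonempty. Each term of \eqref{eq:level} involves at most one block. Let
$g_b(x_b)$ be the sum of the terms involving $x_b$, projected orthogonally onto
the space of matrices in $\R^E$ with zero row and column sums. This space has
dimension $e=|E|-2n+1$. Only one term depends on both components of $x_b$, so
Lemma~\ref{lem:mixed} verifies the assumption of Lemma~\ref{lem:sum}.

On $F$, the block $x_b$ is the pair of marginals of a matrix $M\odot uv^\top$ of
mass one, with $u\perp\eta$ and $v\perp\xi$. It is determined by the directions
of $u$ and $v$, so $\dim\pi_bF\le2(n-2)=q-2$. Lemma~\ref{lem:sum} gives
$\codim F\ge e+B$, and by (S3) the same bound holds for $\Sigma(M,\eta,\xi)$ in
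the space of time series. For fixed $E$, the parameters $(M,\eta,\xi)$ range
over a set of dimension $|E|+2(n-1)=e+4n-3$. By (S3) again, the union of the
sets $\Sigma(M,\eta,\xi)$ has codimension at least $B-4n+3>0$. There are
finitely many $E$, so the proof is complete.
\end{proof}

\subsection{Discussion on identifiability}

Uniqueness means that the estimator is well defined. It does not mean that the
estimate is close to the true transition matrix $A$. For instance,
Corollary~\ref{cor:threshold}(b) applies when all $\mu_t$ are equal, although
noise-free data then depend on $A$ only through $A^\top\mu_1$. An arbitrarily
small continuous perturbation of $2n-2$ final marginals selects a single
solution, but cannot supply the missing information. The need for excitation
observed in \cite{mrtk} is therefore a separate requirement.

\section{Conclusions}\label{sec:concl}

For positive marginals, the inverse optimal transport estimate of a chain on $n$
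states is generically unique exactly when there are at least $2n-2$ observed
pairs. In the language of \cite{broja,rsj}, the optimizer defining unique
information is generically unique exactly when the target takes at least $n+m-2$
values. Theorems~\ref{thm:rank} and~\ref{thm:main} give the exact codimensions
of the exceptional sets, and the algorithm converges linearly for generic data
on both sides of the threshold.

For time series we have determined the threshold only up to a constant factor,
and we do not know whether $2n-2$ transitions suffice. Marginals with zero
entries, and the statistical consistency of the estimator, are not treated here.

\end{document}
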